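\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bB}{\mathbf B}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rt}{r_{\mathrm{tail}}}
\newcommand{\rn}{r_{\mathrm{net}}}
\newcommand{\rb}{r_{\mathrm{bias}}}
\newcommand{\lo}{S^{\mathrm{lo}}}
\newcommand{\hi}{S^{\mathrm{hi}}}

\title{Optimal time-uniform Gaussian approximations for local SGD:\\ beyond the Koml\'os--Major--Tusn\'ady rate}
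\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring a federated learning run calls for a Gaussian approximation of the whole trajectory of local SGD. For step sizes of order $t^{-\beta}$ and gradient noise with $p$ moments, the known coupling error for the partial sums of the iterates is $n^{1-\beta}+n^{1/p}\log n$. We show that both terms can be removed. For smooth strongly convex problems and $p\ge4$, the optimal error is $n^{(3/p-\beta)_++o(1)}$. For convex losses with bounded curvature it is polylogarithmic as soon as $p\ge3/\beta$, although a random walk with the same noise is limited to the Koml\'os--Major--Tusn\'ady rate $n^{1/p}$. The result is new already for ordinary SGD. We also determine how the error depends on the number of clients and on the mixing time of the network, with a matching lower bound for each term. The coupling is built by filtering the Haar coefficients of the nonlinear algorithm, without first linearizing its trajectory.
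\end{abstract}

\section{Introduction}

In decentralized federated learning, $K$ clients minimize a common objective without pooling their data. The standard method is local SGD \cite{mcmahan,stich}, in which each client takes stochastic gradient steps and occasionally averages with its neighbors. Central limit theorems for it are available \cite{lilocal,guchen}. Sequential tasks, such as detecting the moment at which some clients turn malicious, need more. They need a Gaussian process that stays close to the algorithm at all times.

Bonnerjee, Karmakar and Wu \cite{bkw} proposed such a process. They compare the client average $Y_t$ with a Gaussian autoregression $Y_t^G$ that uses the same step sizes $\eta_t\asymp t^{-\beta}$, $\beta\in(1/2,1)$. If the gradient noise has $p$ moments and $\theta^\star$ is the minimizer, their Theorem 3.1 gives a coupling with
\begin{equation}\label{eq:bkw}
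\max_{t\le n}\Big|\sum_{s\le t}(Y_s-\theta^\star-Y_s^G)\Big|=O_{\IP}(n^{1-\beta})+o_{\IP}(n^{1/p}K^{-1/2}\log n).
\end{equation}
Both terms look unavoidable. The first is the size of the accumulated bias. The second contains the rate of Koml\'os, Major and Tusn\'ady (KMT) \cite{kmt}, which is optimal for random walks with $p$ moments. This paper shows that neither term is the true obstruction, and finds the ones that are.

\subsection{Main Contributions}

\noindent$\mathbf{(1)}$ In Section \ref{se:upper} we keep the process, the centering and the norm of \eqref{eq:bkw}, and change the coupling.

\begin{theorem}[Theorem \ref{thm:main}, Informal]
Fix the network and let $p\ge4$. There is a coupling with
\[
\max_{t\le n}\Big|\sum_{s\le t}(Y_s-\theta^\star-Y_s^G)\Big|=O_{\IP}\big(n^{o(1)}(1+n^{3/p-\beta})\big).
\]
For convex losses with bounded curvature, $n^{o(1)}$ is a power of $\log n$.
\end{theorem}

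For such losses, six moments give a polylogarithmic error for every $\beta$. At the common choice $\beta=3/4$, four moments suffice, whereas \eqref{eq:bkw} gives $n^{1/4}\log n$.

\smallskip
\noindent$\mathbf{(2)}$ Theorem \ref{thm:main} is uniform in $K$ and in the communication schedule. It makes the effect of synchronization explicit, a question left open in \cite{bkw}. The schedule enters through one mixing time $\kappa$. The term $n^{1-\beta}$ stops growing at $n=(K\kappa^2)^{1/(2\beta-1)}$.

\smallskip
\noindent$\mathbf{(3)}$ In Section \ref{se:lower} we show that every term of our bounds is necessary.

\begin{theorem}[Theorem \ref{thm:lower}, Informal]
When $p<3/\beta$, no Gaussian process, whatever its mean and covariance, improves the exponent $3/p-\beta$. For the process $Y^G$, the dependence on $K$ and $\kappa$ is also optimal.
\end{theorem}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $m=nK$ for the total sample size. The Euclidean and Frobenius norms are $|\cdot|$, the operator norm is $|\cdot|_{\rm op}$, and $\|X\|_q=(\E|X|^q)^{1/q}$. The matrix $J$ is the $K\times K$ matrix with all entries $1/K$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the dimension $d$, the step-size parameters and the constants in Appendix \ref{se:ass}. They never depend on $n$, $K$ or the network.

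\subsection{Related Literature}

Optimal strong approximation of independent sums goes back to \cite{kmt}; see \cite{gz} for vectors and \cite{blw} for weakly dependent sequences. The memory of SGD at time $t$ has length $t^\beta$, so this theory does not apply directly to the iterates. The closest result to ours is \eqref{eq:bkw}. A related approximation for Q-learning is in \cite{blouw}. Xie et al.\ \cite{xie} give almost sure Brownian approximations for averaged stochastic approximation, with polynomial errors. Li, Liang and Zhang \cite{llz} give upper and lower bounds on the Prokhorov distance to Brownian motion. They identify the smoothing done by the recursion as an obstacle to Brownian approximation. For the target $Y^G$, the same smoothing is what lets us pass $n^{1/p}$. Constant step sizes are treated in \cite{llrw,kw}. The proofs in \cite{bkw,xie,kw} couple the noise at the optimum with Gaussian noise and then bound the linearization remainder. They therefore pay both the random walk error and the full size of the remainder.

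Our proof uses several known ideas. The dyadic decomposition is that of \cite{kmt}; Stein's method was brought to it in \cite{chat12}. The observation process is Eldan's stochastic localization \cite{eldan} in the form of \cite{elalaoui}, and martingale embeddings of this kind give Gaussian couplings in \cite{emz}. Scores are represented through resampling in \cite{bonis}. A hyperbolic tangent identity of the type \eqref{eq:tanh} appears in Laha and Austern \cite{laha}. The use of second differences follows \cite{chat08}. The new estimate is Proposition \ref{prop:haar}. It holds despite the long memory, and it charges a large noise value only at the scales where that value can be detected.

\section{An optimal time-uniform coupling for local SGD}\label{se:upper}

\subsection{Preliminaries}

Client $k\in[K]$ has a loss $f_k$, a sampling law $\mathcal P_k$ and a risk $F_k(\theta)=\E f_k(\theta,\xi^k)$, where $\xi^k\sim\mathcal P_k$ and $\theta\in\R^d$. The target $\theta^\star$ minimizes $F=K^{-1}\sum_kF_k$. Client weights of order $1/K$, as in \cite{bkw}, are covered by rescaling the $f_k$. From deterministic starting points, local SGD runs
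\begin{equation}\label{eq:sgd}
\theta_t^l=\sum_{k=1}^K\big\{\theta_{t-1}^k-\eta_t\nabla f_k(\theta_{t-1}^k,\xi_t^k)\big\}C_t(k,l),\qquad Y_t=\frac1K\sum_{k=1}^K\theta_t^k .
\end{equation}
The samples $\xi_t^k\sim\mathcal P_k$ are independent, and $\eta_t=\eta_0(t+k_0)^{-\beta}$ with $\eta_0>0$, $k_0\ge0$ and $\beta\in(1/2,1)$. Put
\[
A=\nabla^2F(\theta^\star),\qquad z_k(\xi)=\nabla F_k(\theta^\star)-\nabla f_k(\theta^\star,\xi),\qquad \Gamma=\frac1K\sum_k\var(z_k(\xi^k)).
\]
The process \texttt{Aggr-GA} of \cite{bkw} is
\begin{equation}\label{eq:ga}
Y_t^G=(I_d-\eta_tA)Y_{t-1}^G+\eta_tK^{-1/2}Z_t,\qquad Y_0^G=0,\qquad Z_t\ \text{i.i.d.}\ N(0,\Gamma).
\end{equation}

\subsubsection{Communication}

\begin{assumption}\label{ass:net}
The matrices $C_t$, $t\ge1$, are deterministic and doubly stochastic. For some $\kappa\in[1,\infty]$ and all $s<t$, we have $|C_{s+1}\cdots C_t-J|_{\rm op}\le e^{1-(t-s)/\kappa}$.
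\end{assumption}

If a matrix $\mathbf C$ with $|\mathbf C-J|_{\rm op}=\rho<1$ is applied every $\tau$ steps, one can take $\kappa=\tau/(1-\rho)$. Every doubly stochastic schedule is allowed with $\kappa=\infty$.

\subsection{The coupling theorem}

The conditions on the losses are stated in Appendix \ref{se:ass}. Assumptions \ref{ass:sc}--\ref{ass:noise} ask for strongly convex smooth risks, smooth sample losses, and nondegenerate noise with $p\ge4$ moments. The optional Assumption \ref{ass:bdd} asks for convex sample losses with bounded smoothness constants. Define two times,
\[
t_\star=n\wedge\kappa^{1/\beta},\qquad T_\star=n\wedge(K\kappa^2)^{1/(2\beta-1)},
\]
and three rates,
\begin{equation}\label{eq:rates}
\rt=\frac{(nK)^{3/p}}{K^2n^{\beta}},\qquad \rn=\sqrt{\frac{t_\star}{K}},\qquad \rb=n\wedge\kappa T_\star^{1-\beta}.
\end{equation}
Note that $\rn\le t_\star\le\rb$.

\begin{theorem}\label{thm:main}
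Grant Assumptions \ref{ass:net} and \ref{ass:sc}--\ref{ass:noise}. There is a deterministic sequence $\Lambda_m=m^{o(1)}$, not depending on the network, with the following property. Let $n\ge8$ and $K\ge1$. For each of (i) and (ii), the vectors $Z_1,\dots,Z_n$ in \eqref{eq:ga} can be constructed on a richer probability space so that the statement holds with probability at least $1-C/\log m$.

(i) (Centering at the mean.)
\begin{align}
\max_{t\le n}\Big|\sum_{s\le t}(Y_s-\E Y_s-Y_s^G)\Big|&\le\Lambda_m(\rt+\rn),\label{eq:main1}\\
\max_{t\le n}\eta_t^{-1}|Y_t-\E Y_t-Y_t^G|&\le\Lambda_m\big(m^{1/p}/K+\rn\big).\label{eq:main1b}
\end{align}

(ii) (Centering at the optimum.)
\begin{equation}\label{eq:main2}
\max_{t\le n}\Big|\sum_{s\le t}(Y_s-\theta^\star-Y_s^G)\Big|\le\Lambda_m(\rt+\rb).
\end{equation}
If Assumption \ref{ass:bdd} also holds, one can take $\Lambda_m=C(\log m)^C$.
\end{theorem}

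The proof is in Appendix \ref{se:proof}.

\begin{remark}[Why $n^{1/p}$ is not a barrier]
Take $K=1$. The largest noise value has size about $b=n^{1/p}$. A Gaussian walk needs about $b^2$ steps to imitate such a jump, and is off by $b$ in the meantime. This is the KMT rate. In SGD the jump moves the iterate by only $\eta_nb$. Over those $b^2$ steps the partial sums separate by $\eta_nb^3\asymp n^{3/p-\beta}$. The KMT rate survives only in the finer norm of \eqref{eq:main1b}.
\end{remark}

\begin{remark}[Why $n^{1-\beta}$ is not a barrier]
The linearization remainder has a random part and a mean. Part (i) shows that a non-adapted coupling absorbs the random part. The mean is a drift of order at most $\kappa t^{-\beta}$, added to noise of variance of order $1/K$. It is square summable, and its tail beyond a large multiple of $(K\kappa^2)^{1/(2\beta-1)}$ hardly changes the law of the noise. This second effect concerns bounds in probability, such as \eqref{eq:bkw}. The expected error of any coupling is still at least the accumulated bias.
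\end{remark}

\begin{remark}[Client-level approximation]
The client average of the process \texttt{Client-GA} of \cite{bkw} also obeys \eqref{eq:ga}, with $K^{-1/2}Z_t$ the average of independent client-level Gaussians. These can be drawn conditionally on their average. So Theorem \ref{thm:main} holds for \texttt{Client-GA} too, and replaces the rate $(n/K)^{1/4+1/(2p)}$ in \cite[Theorem 3.2]{bkw}.
\end{remark}

\subsection{Application to attack detection}

The test of \cite{bkw} monitors $R_t=\max_{s\le t}|\sum_{r\le s}Y_r-\frac st\sum_{r\le t}Y_r|$ and adds a margin of order $\sqrt n$ to a Gaussian threshold. Let $R_t^G$ be the same statistic for $Y^G$, and let $(q_t)$ satisfy $\IP(R_t^G>q_t\text{ for some }t\le n)\le\alpha$. On the event \eqref{eq:main2}, $\max_t|R_t-R_t^G|\le2\Lambda_m(\rt+\rb)$. Hence, when there is no attack,
\[
\IP\big(R_t>q_t+2\Lambda_m(\rt+\rb)\text{ for some }t\le n\big)\le\alpha+C/\log m .
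\]
For a fixed network, $p\ge3/\beta$ and under Assumption \ref{ass:bdd}, a polylogarithmic margin is therefore enough.

\section{Lower bounds}\label{se:lower}

\begin{theorem}\label{thm:lower}
Fix $p\ge4$ and step sizes with $\eta_1\le1/3$. There are $c>0$ and $n_0$ such that the following hold for $n\ge n_0$. The problems are scalar and quadratic, and satisfy Assumptions \ref{ass:sc}--\ref{ass:bdd} with constants free of $n$, $K$ and $\kappa$.

(i) There is one loss and one sampling law, shared by all clients, with this property. If $m^{2/p}\ge K\log^4m$, then for every network and every Gaussian vector $(G_t)_{t\le n}$ defined on the same space as the algorithm,
\[
\IP\Big(\max_{t\le n}\Big|\sum_{s\le t}Y_s-G_t\Big|>\frac{\rt}{\log^6m}\Big)\ge\frac1{10}.
\]

(ii) For every even $K$ and every $\kappa\ge2$ there is a problem satisfying Assumption \ref{ass:net} such that, for every coupling and every deterministic sequence $(x_s)$,
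\[
\IP\Big(\max_{t\le n}\Big|\sum_{s\le t}(Y_s-x_s-Y_s^G)\Big|\ge c\,\rn\Big)\ge c,\qquad
\IP\Big(\max_{t\le n}\Big|\sum_{s\le t}(Y_s-\theta^\star-Y_s^G)\Big|\ge c\,\rb\Big)\ge c .
\]
\end{theorem}

The proof is in Appendix \ref{se:prooflower}.

\begin{remark}
If the condition in (i) fails, then $\rt\le\rn\log^6m$. Thus \eqref{eq:main1} and \eqref{eq:main2} are optimal jointly in $n$, $K$ and $\kappa$, up to $\Lambda_m$ and logarithms.
\end{remark}

\section{Conclusion}

The partial sums of local SGD are much closer to a Gaussian process than the random walk that drives them. Their distance to \eqref{eq:ga} is set by the three rates in \eqref{eq:rates}, and on a fixed network only $\rt$ can grow without bound. We have assumed more smoothness than \cite{bkw}, and our coupling depends on the horizon $n$. The range $2<p<4$ and the exact power of the logarithm remain open.

\appendix

\section{Technical assumptions and conventions}\label{se:ass}

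\subsection{Technical Assumptions}

\begin{assumption}[Risks]\label{ass:sc}
Each $F_k$ is $\mu$-strongly convex, with $\mu>0$, and has a $C_0$-Lipschitz third derivative.
\end{assumption}

\begin{assumption}[Sample losses]\label{ass:lip}
Each $f_k(\cdot,\xi)$ is twice differentiable. Its gradient and Hessian are Lipschitz with a constant $L_k(\xi)$. For each $q<\infty$, $\max_k\|L_k(\xi^k)\|_q\le C_q$.
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{ass:noise}
For some $p\ge4$ and all $k$, $\|z_k(\xi^k)\|_p+|\nabla F_k(\theta^\star)|+|\theta_0^k-\theta^\star|\le C_0$. Also $\Gamma\succeq\gamma I_d$ with $\gamma>0$.
\end{assumption}

\begin{assumption}[Bounded curvature; optional]\label{ass:bdd}
Each $f_k(\cdot,\xi)$ is convex, $L_k(\xi)\le L$ for a constant $L$, and $\eta_1L\le1$.
\end{assumption}

Assumptions \ref{ass:sc} and \ref{ass:lip} cover least squares with a nondegenerate design and ridge-penalized logistic regression, when the covariates have all moments. Assumption \ref{ass:bdd} holds if the covariates are bounded and $\eta_1$ is small. The regression errors may be heavy-tailed in either case.

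\subsection{Negligible factors}

We prove both versions of Theorem \ref{thm:main} at once. Call $q\ge2$ \emph{admissible} if $q\le q_0$ in the general case, or if $q\le q_0\log m$ under Assumption \ref{ass:bdd}. Here $q_0$ is an arbitrary fixed number on which constants may depend. A family of random variables $\Lambda\ge0$ is \emph{negligible} if, for all admissible $q$, $\|\Lambda\|_q\le m^{o(1)}$ in the first case and $\|\Lambda\|_q\le C(\log m)^C$ in the second. The bound must be uniform over the family and over all problems with the given constants. We write
\[
X\prec Y\quad\text{if}\quad|X|\le\Lambda Y\text{ with $\Lambda$ negligible.}
\]
The variables $L_k(\xi^k)$, moduli of standard Gaussians and $\log m$ are negligible. Negligibility is preserved by sums, products and conditional expectations. It is also preserved by maxima of $N\le m^C$ variables, since $\|\max\Lambda\|_q\le N^{1/q}\max\|\Lambda\|_q$. Hence polynomially many relations $\prec$ may be added. Moreover, for any $\sigma$-field $\G$,
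\begin{equation}\label{eq:cond}
X\prec Y\ \text{ and }\ 0\le Y\le m^C\quad\Longrightarrow\quad\E\big[|X|\bigm|\G\big]\prec1+\E[Y\mid\G].
\end{equation}
Indeed, H\"older's inequality gives $\E[\Lambda Y|\G]\le\E[\Lambda^q|\G]^{1/q}m^{C/q}\E[Y|\G]^{1-1/q}$, and we take $q$ large.

\subsection{Standard tools}

For independent $0\le x_i\le b$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Big\|\sum x_i\Big\|_q\lesssim\sum\E x_i+qb .
\end{equation}
Let $\xi=(\xi_i)$ be a finite ordered family of independent variables and $\xi'$ an independent copy. Let $\xi^i$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$. For a function $\Psi$, put
\[
\Delta_i\Psi=\Psi(\xi)-\Psi(\xi^i),\qquad\tilde\Delta_i\Psi=\Psi(\xi_{\le i},\xi'_{>i})-\Psi(\xi_{<i},\xi'_{\ge i}).
\]
The moment Efron--Stein inequality \cite[Theorem 2]{bblm} gives, for $q\ge2$,
\begin{equation}\label{eq:es}
\|\Psi-\E\Psi\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_i|\Delta_i\Psi|^2\Big)^{1/2}\Big\|_q .
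\end{equation}
We have $\sum_i\tilde\Delta_i\Psi=\Psi(\xi)-\Psi(\xi')$, and swapping $\xi_i$ with $\xi_i'$ changes the sign of $\tilde\Delta_i\Psi$. Therefore
\begin{equation}\label{eq:cov}
\cov(\Psi,\Psi')=\tfrac12\sum_i\E\big[\Delta_i\Psi\,(\tilde\Delta_i\Psi')^\top\big].
\end{equation}
Finally, put $\Sigma(s,t)=\sum_{s<r<t}\eta_r$. For $s<t$ and $0<c\le\mu$,
\begin{equation}\label{eq:steps}
\frac{\eta_s}{\eta_t}\le\frac ts,\qquad\Big(\frac ts\Big)^2e^{-c\Sigma(s,t)}\lesssim c^{-2/(1-\beta)},\qquad\sum_{r<t}\eta_re^{-c\Sigma(r,t)}+\sum_{r>s}\eta_re^{-c\Sigma(s,r)}\lesssim\frac1c .
\end{equation}
The second bound holds because $2/r\le c\eta_r$ once $r\ge Cc^{-1/(1-\beta)}$. The third compares sums with integrals.

\section{Proof of Theorem \ref{thm:main}}\label{se:proof}

Step I writes $Y_t$ exactly as an autoregression with dependent innovations. Step II couples these innovations with Gaussian ones, and Step III bounds the error in each Haar coefficient. Step IV returns to the iterates. Step V removes the drift. The auxiliary propositions are stated and proved in Appendix \ref{se:aux}, using only the definitions of Step I.

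We take $\theta^\star=0$. By running the algorithm longer we may take $n$ to be a power of two. This changes the rates only by constant factors.

\subsection{Step I: Innovations and truncation}

A \emph{site} is a pair $j=(t,k)\in[n]\times[K]$. We write $t_j=t$ and $\xi_j=\xi_t^k$. Put
\[
b_t=(tK)^{1/p}\log m,\qquad z_j^\flat=z_k(\xi_j)\ind\{|z_k(\xi_j)|\le b_t\},\qquad g_j(\theta)=\nabla f_k(\theta,\xi_j)+z_k(\xi_j)-z_j^\flat .
\]
The \emph{truncated algorithm} is \eqref{eq:sgd} with the gradients $g_j$. It coincides with the original one outside an event of probability at most $C\sum_tKb_t^{-p}\lesssim1/\log m$. Since $p\ge4$,
\begin{equation}\label{eq:trunc}
|\E g_j(\theta)-\nabla F_k(\theta)|\le\E|z_k(\xi_j)-z_j^\flat|\lesssim(tK)^{-3/4},\qquad|\var(z_j^\flat)-\var(z_k(\xi_j))|\lesssim(tK)^{-1/2}.
\end{equation}
Let $\vartheta_j$ be the iterate $\theta_{t-1}^k$ of the truncated algorithm, and define
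\[
e_j=A\vartheta_j-g_j(\vartheta_j),\qquad V_t=\sum_{j:t_j=t}e_j,\qquad X_t=V_t-\E V_t .
\]
A superscript $\circ$ marks the same objects for the original algorithm. As $C_t$ is doubly stochastic,
\begin{equation}\label{eq:ar}
Y_t=(I_d-\eta_tA)Y_{t-1}+\eta_tV_t^\circ/K .
\end{equation}

\paragraph{Influence kernels.} For $i=(s,k)$ and $j=(t,l)$ put
\[
P(i,j)=\ind\{s<t\}\,\eta_s\exp\Big(-\frac{\mu\,\Sigma(s,t)}{\log^2m}\Big)(C_s\cdots C_{t-1})(k,l),\qquad Q=\mathrm{Id}+P .
\]
By Proposition \ref{prop:kernel}, all row and column sums of $P$ and $Q$ are $\prec1$. We use this constantly, often together with Jensen's inequality.

Attach to each site four independent copies of its sample, the first two being $\xi_j$ and $\xi_j'$. Let $\F_t$ be generated by all copies up to time $t$. Let $\zeta_j$ be one plus the sum of $|z_j^\flat|$ over the four copies. The $\zeta_j$ are independent, $1\le\zeta_j\le5b_{t_j}$ and $\E\zeta_j^4\lesssim1$. Put
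\begin{equation}\label{eq:U}
W_j=\sum_i\zeta_iP(i,j),\qquad U_j=\zeta_j+W_j,\qquad\Phi(i,j)=\ind\{i=j\}+U_iP(i,j).
\end{equation}
The variable $U_i$ bounds the effect of resampling site $i$; see Proposition \ref{prop:infl}. Note that $\E U_i^4\prec1$ and $U_i\le m^C$.

\paragraph{Haar coefficients.} For a dyadic interval $I\subseteq[n]$ with $|I|\ge2$, let $h_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Add a second index with $I=[n]$ and $h_I\equiv1$. These $n$ functions are orthogonal. For a sequence $x$, put $x_I=\sum_th_I(t)x_t$. Then
\begin{equation}\label{eq:haar}
x_t=\sum_I\frac{x_Ih_I(t)}{|I|},\qquad\sum_I|x_I|\le(1+\log_2n)\sum_t|x_t| .
\end{equation}
Steps II and III prove the following.

\begin{proposition}\label{prop:haar}
There are i.i.d.\ $Z_t\sim N(0,\Gamma)$ such that $\mathcal E_t=X_t-\sqrt KZ_t$ has these properties. For every dyadic length $\ell$ and deterministic $v_I\ge0$ with $\sum_{|I|=\ell}v_I\prec1$,
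\begin{equation}\label{eq:key}
\sum_{|I|=\ell}v_I|\mathcal E_I|\prec\sqrt{Kt_\star}+\frac1{K\ell}\max_{|I|=\ell}v_Ib_{\max I}^3 .
\end{equation}
Moreover $\mathcal E_I\prec\sqrt{Kt_\star}+b_n$ for every $I$.
\end{proposition}

\subsection{Step II: Construction of the coupling}

In Steps II and III we replace $X_t$ by $\Gamma^{-1/2}X_t$, so that the target covariance is $I_d$. Let $\bX=(X_I)_I$, and let $\bB=(B_I)_I$ be a standard Brownian motion in $\R^{dn}$, independent of all samples. Observe
\[
\mathbf O(u)=u\bX+\bB(u),\qquad\G_u=\sigma(\mathbf O(v):v\le u).
\]
The process $\tilde\bB(u)=\mathbf O(u)-\int_0^u\E[\bX|\G_v]\,dv$ is a continuous $\G_u$-martingale with the quadratic variation of $\bB$. By L\'evy's theorem it is a standard Brownian motion. With $M=K|I|$, define
\[
\sigma_I(u)=\frac M{1+uM},\qquad G_I=\int_0^\infty\sigma_I(u)\,d\tilde B_I(u),\qquad\sqrt KZ_t=\sum_I\frac{G_Ih_I(t)}{|I|}.
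\]
The $G_I$ are independent $N(0,MI_d)$. So the $Z_t$ are i.i.d.\ standard Gaussian, and $\mathcal E_I=X_I-G_I$.

We have $\sigma_I'=-\sigma_I^2$ and $X_I-\sigma_IO_I=(X_I-MB_I)/(1+uM)$. It\^o's formula gives
\[
d(\sigma_IO_I)=\sigma_I\,d\tilde B_I+\frac{M\,S_I(u)}{(1+uM)^2}\,du,\qquad S_I(u):=\E[X_I-MB_I(u)\mid\G_u].
\]
Integrating over $[0,m]$,
\begin{equation}\label{eq:error}
\mathcal E_I=\frac{X_I-MB_I(m)}{1+mM}-\int_m^\infty\sigma_I\,d\tilde B_I+\int_0^m\frac{M\,S_I(u)}{(1+uM)^2}\,du .
\end{equation}
Proposition \ref{prop:infl}(a) gives $e_j\prec U_j\prec b_n$, so $X_I\prec Mb_n$. Thus the first two terms in \eqref{eq:error} are $\prec1$.

\subsection{Step III: Bound on $S_I(u)$}

Fix $u>0$ and $I$ with $|I|=\ell$. All bounds below are uniform in $u$ and $I$.

\subsubsection{An exact identity}

By Bayes' formula, the law of $(\xi,\xi')$ given $\G_u$ has density proportional to
\[
\mathcal L(\xi)=\exp\big(\langle\bX(\xi),\mathbf O(u)\rangle-u|\bX(\xi)|^2/2\big)
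\]
with respect to its unconditional law. Put
\[
\alpha_i=\tilde\Delta_iX_I,\qquad\lambda_i=\log\frac{\mathcal L(\xi)}{\mathcal L(\xi^i)}=\langle\Delta_i\bX,\bB(u)\rangle+\frac u2|\Delta_i\bX|^2,\qquad\psi_i=\alpha_i\tanh(\lambda_i/2).
\]
For fixed $\mathbf O(u)$, the function
\[
\mathcal L(\xi)\{1-\tanh(\lambda_i/2)\}=\frac{2\mathcal L(\xi)\mathcal L(\xi^i)}{\mathcal L(\xi)+\mathcal L(\xi^i)}
\]
is symmetric in $(\xi_i,\xi_i')$, while $\alpha_i$ is antisymmetric. So $\E[\alpha_i-\psi_i|\G_u]=0$. Also $\sum_i\alpha_i=X_I(\xi)-X_I(\xi')$, and $X_I(\xi')$ is centered and independent of $\G_u$. Hence
\begin{equation}\label{eq:tanh}
\E[X_I\mid\G_u]=\E\Big[\sum_i\psi_i\Bigm|\G_u\Big].
\end{equation}

Let $a_i=a_i^I=\sum_{j:t_j\in I}Q(i,j)$. Then $a_i\prec1$ and $\sum_ia_i\prec M$. Proposition \ref{prop:infl}(b) and \eqref{eq:haar} give $\alpha_i\prec a_iU_i$ and $\Delta_i\bX\prec U_i$. Given the samples, $\langle\Delta_i\bX,\bB(u)\rangle$ is Gaussian with variance $u|\Delta_i\bX|^2$. So $\lambda_i\prec\sqrt uU_i+uU_i^2$, and
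\begin{equation}\label{eq:psi}
1\wedge|\lambda_i|\prec\sqrt u\,U_i,\qquad\psi_i\prec\sqrt u\,a_iU_i^2 .
\end{equation}
In these bounds the summand $\zeta_i$ of $U_i$ may be computed from $\xi_i$ and $\xi_i'$ only.

Call $i$ \emph{high} if $|z_i^\flat|>M^{1/4}$ for $\xi_i$ or for $\xi_i'$, and \emph{low} otherwise. Split $\sum_i\psi_i=\lo+\hi$ accordingly. With $\E_B=\E[\,\cdot\mid\bB]$, \eqref{eq:tanh} becomes
\begin{equation}\label{eq:split}
S_I(u)=\E\Big[\Big(\E_B\sum_i\psi_i-MB_I(u)\Big)+(\lo-\E_B\lo)+(\hi-\E_B\hi)\Bigm|\G_u\Big].
\end{equation}

\subsubsection{The mean}

We use $|2\tanh((x+y)/2)-x|\le x^2+|y|$. Replacing $\tanh(\lambda_i/2)$ by $\frac12\langle\Delta_i\bX,\bB(u)\rangle$ thus changes $\sum_i\psi_i$ by $\prec u\sum_ia_iU_i^3$. By \eqref{eq:cond}, it changes $\E_B\sum_i\psi_i$ by $\prec uM$. After this replacement, \eqref{eq:cov} turns the first bracket of \eqref{eq:split} into
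\[
\sum_{I'}\big\{\cov(X_I,X_{I'})-M\ind\{I=I'\}I_d\big\}B_{I'}(u).
\]
This is a centered Gaussian vector. By orthogonality, \eqref{eq:haar} and Proposition \ref{prop:cov}, its standard deviation is $\prec\sqrt u\,K\sum_{t\in I}\sqrt{t_\star/t}\le2\sqrt{Kt_\star}\sqrt{uM}$. Therefore
\begin{equation}\label{eq:mean}
\E_B\sum_i\psi_i-MB_I(u)\prec\sqrt{Kt_\star}\,(1+uM).
\end{equation}

\subsubsection{The low sites}

At a low site we may replace $U_i$ by $\tilde U_i=(\zeta_i\wedge3M^{1/4})+W_i$. By \eqref{eq:local}, $W_i^2\prec\sqrt K$, so $\tilde U_i\prec M^{1/4}$. We claim that
\begin{equation}\label{eq:tildeU}
\sum_i(Qa)_i\tilde U_i^2\prec M,\qquad\sum_ia_i\tilde U_i^4\prec\sqrt K\,M .
\end{equation}
By \eqref{eq:bern}, the terms $\zeta_i\wedge3M^{1/4}$ contribute $\prec M$ to both sums. Next, $\sum_i(Qa)_iW_i^2\prec\sum_x(PQa)_xU_x^2$. Proposition \ref{prop:kernel} gives $(PQa)_x\prec\ell\eta_{t_x}$. So Proposition \ref{prop:weights} bounds this sum by $\prec M+\ell\sqrt K\le2M$. As $a\le Qa$ and $W_i^4\prec\sqrt KW_i^2$, the claim follows.

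We apply \eqref{eq:es} given $\bB$, viewing $\lo$ as a function of the independent pairs $(\xi_i,\xi_i')$. Resample the pair at $i'$, using the third and fourth copies. The term $i=i'$ changes by $\prec\sqrt u\,a_{i'}\tilde U_{i'}^2$. For a low site $i\ne i'$, Proposition \ref{prop:infl}(c) shows that $\alpha_i$ and $\Delta_i\bX$ change respectively by
\[
\prec\tilde U_i\sum_yQ(i,y)\Phi(i',y)a_y\qquad\text{and}\qquad\prec\tilde U_i\sum_yQ(i,y)\Phi(i',y).
\]
The change in $\lambda_i$ is $\prec\sqrt u+u\tilde U_i\prec\sqrt u(1+\sqrt{uM})$ times the change in $\Delta_i\bX$. Since $\tanh$ is Lipschitz, the total change in $\lo$ is
\[
\prec\sqrt u(1+\sqrt{uM})\sum_y\Phi(i',y)\pi_y,\qquad\pi_y:=\sum_i(a_i+a_y)\tilde U_i^2Q(i,y).
\]
Write $\pi_y=2a_y\tilde U_y^2+\pi_y'$, where $\pi_y'$ has $P$ in place of $Q$. Then $\pi_y'\prec\sqrt K$ by \eqref{eq:local}, and $\sum_y\pi_y'\prec\sum_i(Qa)_i\tilde U_i^2$. So \eqref{eq:tildeU} gives $\sum_y\pi_y^2\prec\sqrt KM$. By Jensen's inequality and \eqref{eq:local} again,
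\[
\sum_{i'}\Big(\sum_y\Phi(i',y)\pi_y\Big)^2\prec\sum_y\pi_y^2\Big(1+\sum_{i'}U_{i'}^2P(i',y)\Big)\prec KM .
\]
Now \eqref{eq:es} yields
\begin{equation}\label{eq:low}
\lo-\E_B\lo\prec\sqrt K\,(1+uM).
\end{equation}

\subsubsection{The high sites}

Here we must keep the conditional expectation in \eqref{eq:split}. A large noise value that the observation cannot detect has about the same conditional and unconditional probability.

Let $\varphi_i=|z_i^\flat|^2\ind\{|z_i^\flat|>M^{1/4}\}$, computed from $\xi_i$, and define $\varphi_i'$ from $\xi_i'$. Then $\E\varphi_i\lesssim M^{-1/2}$. Since $W_i^2\prec\sqrt M$, \eqref{eq:psi} gives $\psi_i\prec\sqrt u\,a_i(\varphi_i+\varphi_i')$ at high sites. By \eqref{eq:cond}, $\E_B\hi\prec\sqrt{uM}$. Furthermore,
\[
|\hi|\le\Xi_I+\Lambda\sqrt u\sum_ia_i\big(\varphi_i\ind\{\lambda_i\le1\}+\varphi_i'\big),\qquad\Xi_I:=\sum_i|\alpha_i|\ind\{\lambda_i>1\},
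\]
with $\Lambda$ negligible. The function $e^{-\lambda_i}\mathcal L(\xi)=\mathcal L(\xi^i)$ does not involve $\xi_i$. Therefore
\[
\E[\varphi_i\ind\{\lambda_i\le1\}\mid\G_u]\le e\,\E[\varphi_ie^{-\lambda_i}\mid\G_u]=e\,\E\varphi_i .
\]
Also $\E[\varphi_i'|\G_u]=\E\varphi_i$. Using \eqref{eq:cond}, and then $\ind\{\lambda_i>1\}\le(1\wedge|\lambda_i|)^2$ with \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:high}
\E\big[|\hi|\bigm|\G_u\big]\prec\sqrt{uM}+\E[\Xi_I\mid\G_u],\qquad\Xi_I\prec u\sum_ia_i^IU_i^3 .
\end{equation}

\subsubsection{Proof of Proposition \ref{prop:haar}}

By \eqref{eq:split}, \eqref{eq:mean}, \eqref{eq:low} and \eqref{eq:high},
\[
S_I(u)\prec\sqrt{Kt_\star}\,(1+uM)+\E[\Xi_I\mid\G_u].
\]
The weights $w_i=\sum_{|I|=\ell}v_Ia_i^I$ satisfy $\sum_iw_i\prec M$. Since $Q(i,j)=0$ for $t_i>t_j$, they also satisfy $w_ib_{t_i}^3\prec\max_Iv_Ib_{\max I}^3$. Proposition \ref{prop:weights} gives $\sum_Iv_I\Xi_I\prec u(M+\max_Iv_Ib_{\max I}^3)$. Hence
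\[
\sum_{|I|=\ell}v_I|S_I(u)|\prec(1+uM)\Big(\sqrt{Kt_\star}+M^{-1}\max_{|I|=\ell}v_Ib_{\max I}^3\Big).
\]
Insert this into \eqref{eq:error}. Minkowski's inequality and $\int_0^mM(1+uM)^{-1}du\lesssim\log m$ give \eqref{eq:key}.

For the last assertion, if $M\ge b_n^2$ use \eqref{eq:key} with a single weight equal to one. If $M<b_n^2$, then $G_I\prec b_n$, and $X_I\prec\sqrt M+b_n$ by \eqref{eq:es} and Proposition \ref{prop:weights}.\qed

\subsection{Step IV: Return to the iterates}

Let $y_t=(I_d-\eta_tA)y_{t-1}+\eta_t\mathcal E_t/K$ with $y_0=0$. Fix $t\le n$. With the weights of Proposition \ref{prop:filter},
\[
K\sum_{s\le t}y_s=\sum_s\omega_s\mathcal E_s=\sum_I\frac{\omega_I\mathcal E_I}{|I|}.
\]
We have $|\omega_I|/|I|\le v_I$, where $v_I$ is the total variation of $\omega$ inside $I$. For the constant Haar function take $v_I=\max_s|\omega_s|$. By Proposition \ref{prop:filter}, $\sum_{|I|=\ell}v_I\lesssim\log n$ and $v_I\lesssim\sum_{s\in I}\eta_s\lesssim|I|\eta_{\max I}$. Summing \eqref{eq:key} over the $\log_2n$ lengths and maximizing over $t$,
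\begin{equation}\label{eq:y1}
\max_{t\le n}\Big|\sum_{s\le t}y_s\Big|\prec\rn+K^{-2}\max_{t\le n}\eta_tb_t^3\prec\rn+K^{3/p-2}(1+n^{3/p-\beta})\lesssim\rn+\rt .
\end{equation}
Similarly $Ky_t/\eta_t=\sum_s\omega_s'\mathcal E_s$. The last assertion of Proposition \ref{prop:haar} gives
\begin{equation}\label{eq:y2}
\max_{t\le n}|y_t|/\eta_t\prec\rn+m^{1/p}/K .
\end{equation}

\subsection{Step V: Removal of the drift}

Put $c_t=\E V_t^\circ$ for part (i) and $c_t=0$ for part (ii). When the two algorithms coincide,
\[
V_t^\circ-c_t=\sqrt KZ_t+\mathcal E_t+d_t,\qquad d_t=\E V_t-c_t .
\]
By Proposition \ref{prop:mean}, we can write $d_t=d_t'+d_t''$ with deterministic terms such that
\[
|d_t'|\le\Lambda K(tK)^{-3/4},\qquad|d_t''|\le\Lambda K(1\wedge\kappa t^{-\beta}).
\]
Here $\Lambda\ge1$ is deterministic and negligible, and $d''=0$ in part (i). Set
\[
t_1=(\Lambda\log m)^4,\qquad t_2=(\Lambda^2K\kappa^2\log^2m)^{1/(2\beta-1)},\qquad\bar d_t=d_t'\ind\{t>t_1\}+d_t''\ind\{t>t_2\}.
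\]
Then $K^{-1}\sum_t|\bar d_t|^2\lesssim\log^{-2}m$. As $\Gamma\succeq\gamma I_d$, Pinsker's inequality shows that the laws of $(Z_t+K^{-1/2}\bar d_t)_{t\le n}$ and $(Z_t)_{t\le n}$ are within $C/\log m$ in total variation. A maximal coupling gives i.i.d.\ $Z_t'\sim N(0,\Gamma)$ such that, with probability at least $1-C/\log m$,
\begin{equation}\label{eq:final}
V_t^\circ-c_t-\sqrt KZ_t'=\mathcal E_t+(d_t-\bar d_t)\qquad\text{for all }t\le n .
\end{equation}
The remaining drift is small:
\[
\frac1K\sum_{t\le t_1\wedge n}|d_t'|\prec K^{-3/4}\le\rn,\qquad\frac1K\sum_{t\le t_2\wedge n}|d_t''|\prec n\wedge\kappa(t_2\wedge n)^{1-\beta}\prec\rb .
\]
Define $Y^G$ from $Z'$, and subtract \eqref{eq:ga} from \eqref{eq:ar}, after centering in part (i). By \eqref{eq:final}, the difference is $y_t$ plus the response to $d-\bar d$. Since $\omega$ and $\omega'$ are bounded, this response is controlled by the last display. In part (ii) there is also the term $\prod_{r\le t}(I_d-\eta_rA)Y_0$, whose partial sums are $\lesssim1\le\rb$. Now \eqref{eq:y1}, \eqref{eq:y2} and Markov's inequality for the negligible factors prove Theorem \ref{thm:main}.\qed

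\section{Proof of Theorem \ref{thm:lower}}\label{se:prooflower}

\subsection{Proof of part (i)}

Take $f_k(\theta,\xi)=\theta^2/2-\theta\xi$ and $\theta_0^k=0$. Let $\xi$ be symmetric with $\IP(|\xi|>x)=x^{-p}(\log x)^{-2}$ for $x\ge e$, so that $\E|\xi|^p<\infty$. For every network,
\[
Y_t=(1-\eta_t)Y_{t-1}+\eta_tK^{-1}\sum_k\xi_t^k .
\]
Put $b=m^{1/p}/\log m$ and $\ell=\lfloor b^2/(K\log^2m)\rfloor$. Then $1\le\ell\le\sqrt n$, so $\eta_n\ell\to0$. Let $\mathcal Y_t=\sum_{s\le t}Y_s$. For $n/4\le t\le3n/4$, define the second difference $\mathcal D_tx=x_{t+\ell}-2x_t+x_{t-\ell}$.

We have $\mathcal D_t\mathcal Y=\sum_{s=t+1}^{t+\ell}(Y_s-Y_{s-\ell})$. Since $\var(Y_s)\lesssim\eta_s/K$, the recursion gives $\var(Y_s-Y_{s-\ell})\lesssim\eta_n^2\ell/K$ for these $s$. Thus $\mathcal D_t\mathcal Y$ is centered with standard deviation at most $\sigma=C\eta_n\ell^{3/2}K^{-1/2}$.

Next, $\IP(|\xi|>b)\ge m^{-1}\log^2m$. So with probability tending to one, some sample with $n/3\le s\le2n/3$ has $|\xi_s^k|>b$. Its coefficient in $\mathcal D_{s-1}\mathcal Y$ is at least $\eta_n\ell/(2K)$ for large $n$. Condition on all absolute values and on all other signs. At least one of the two signs of this sample gives $|\mathcal D_{s-1}\mathcal Y|\ge h:=\eta_n\ell b/(2K)$. Hence
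\begin{equation}\label{eq:jump}
\IP\big(\max_t|\mathcal D_t\mathcal Y|\ge h\big)\ge0.4,\qquad\text{where }h\gtrsim\sigma\log m\ \text{ and }\ h\asymp\rt/\log^5m .
\end{equation}

Suppose that $\IP(\max_t|\mathcal Y_t-G_t|\le r)\ge0.9$. By Chebyshev's inequality, $\IP(|\mathcal D_tG|\le4r+4\sigma)\ge0.8$ for each $t$. As $\mathcal D_tG$ is Gaussian, its mean and standard deviation are $O(r+\sigma)$. A union bound gives $\max_t|\mathcal D_tG|\lesssim(r+\sigma)\sqrt{\log m}$ with probability at least $0.9$. Together with \eqref{eq:jump}, this forces $h\lesssim(r+\sigma)\sqrt{\log m}$. For large $n$ we get $r\gtrsim\rt/\log^{11/2}m$, which excludes $r=\rt/\log^6m$.\qed

\subsection{Proof of part (ii)}

Let $s_k=1$ for half of the clients and $s_k=-1$ for the others. Take $\theta_0^k=0$ and
\[
f_k(\theta,\xi)=\tfrac12(2+s_k)\theta^2-\theta\xi,\qquad\xi^k\sim N(s_k,1),\qquad C_t=\rho I_K+(1-\rho)J,\quad\rho=1-1/\kappa .
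\]
Then $\theta^\star=0$, $A=2$ and $\Gamma=1$. Put $\tilde Y_t=-Y_t$ and $D_t=K^{-1}\sum_ks_k\theta_t^k$. From \eqref{eq:sgd},
\[
\tilde Y_t=(1-2\eta_t)\tilde Y_{t-1}+\eta_t(D_{t-1}+N_t),\qquad D_t=\rho\big\{(1-2\eta_t)D_{t-1}+\eta_t(\tilde Y_{t-1}+N_t')\big\},
\]
where $N_t\sim N(0,1/K)$ and $N_t'\sim N(1,1/K)$ are all independent.

Fix $4\le T\le n$, and let $\omega_r$ be the weights of Proposition \ref{prop:filter} with $t=T$. They satisfy $\omega_r\lesssim1$, and $\omega_r\ge\frac12\{1-(1-2\eta_r)^{T-r+1}\}\ge c$ for $r\le3T/4+1$. So $G=-\sum_{t\le T}Y_t^G$ is centered Gaussian with variance $\sigma_0^2=K^{-1}\sum_r\omega_r^2\asymp T/K$.

All coefficients of the system for $(\tilde Y,D)$ are nonnegative. Hence $S=\sum_{t\le T}\tilde Y_t=\sum_r(\bar\omega_rN_r+h_rN_r')$ with $\bar\omega_r\ge\omega_r$ and $h_r\ge0$. For $r\le T/2$, keeping only the direct effect of $N_r'$ through $D$,
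\[
h_r\ge\eta_r\sum_{0\le v\le T/4}\rho^{v+1}(1-2\eta_r)^v\omega_{r+v+1}\gtrsim\eta_r\min(T,\kappa,\eta_r^{-1})\gtrsim1\wedge\kappa T^{-\beta}.
\]

First take $T=\lfloor t_\star\rfloor\vee4$. Then $h_r\gtrsim1$ for $r\le T/2$. So $S$ is Gaussian with standard deviation at least $(1+2c)\sigma_0$, and $\sigma_0\asymp\rn$. For every real $x$,
\[
\IP(|S-x-G|\ge c\sigma_0)\ge\IP(|G|\le\sigma_0)-\IP(|S-x|\le(1+c)\sigma_0)\ge c'>0 .
\]
This is the first claim. Now take $T=\lfloor T_\star\rfloor\vee4$. Then $\E S=\sum_rh_r\gtrsim\rb$. Also $\rb\gtrsim\sqrt{T/K}\asymp\sigma_0$, because $T^{2\beta-1}\lesssim K\kappa^2$. Therefore
\[
\IP(S-G\ge\E S/2)\ge\IP(S\ge\E S)-\IP(G>\E S/2)\ge c'>0,
\]
which is the second claim.\qed

\section{Auxiliary propositions}\label{se:aux}

We use the notation of Step I. Call a nonnegative kernel $R$ on sites \emph{regular} if it has two properties. First, for each pair of times $(s,t)$, all row and column sums of the corresponding $K\times K$ block equal one number $\hat R(s,t)$. Second,
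\[
\max_s\sum_t\{\hat R(s,t)+\hat R(t,s)\}\Big(\frac st\vee\frac ts\Big)\prec1 .
\]
Sums, products and transposes of regular kernels are regular, since the weight is submultiplicative.

\begin{proposition}\label{prop:kernel}
The kernels $P$ and $Q$ are regular. Also $\hat P(s,t)\le\eta_s$, $\hat P(s,t)\prec\eta_t$ and $\widehat{PQ^2}(s,t)\prec\eta_s$.
\end{proposition}

A \emph{configuration} is a deterministic choice of one of the four copies at each site.

\begin{proposition}[Propagation]\label{prop:prop}
Fix a configuration $(\xi_j)$ and $s\ge0$. Let $x_j,\delta_j$ be $\F_{t_j-1}$-measurable. Let $\varrho_j$ be $\F_{t_j}$-measurable, with $\varrho_j=0$ for $t_j<s$. Suppose that $\delta_{(1,k)}=0$ if $s\ge1$, and that
\[
\delta_{(t+1,l)}=\sum_{j=(t,k)}\Big[\delta_j-\eta_t\big\{\nabla f_k(x_j+\delta_j,\xi_j)-\nabla f_k(x_j,\xi_j)\big\}+\eta_t\varrho_j\Big]C_t(k,l).
\]
Write $\|\cdot\|_{q|s}$ for the $L^q$ norm given $\F_s$. Then, for admissible $q$,
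\[
\|\delta_j\|_{q|s}\lesssim\max_k|\delta_{(1,k)}|+\sum_i\|\varrho_i\|_{q|s}P(i,j).
\]
\end{proposition}

\begin{proposition}[Influences]\label{prop:infl}
Fix any configuration, and let $\Delta_i$ denote the change caused by switching to another copy at $i$. For $i\ne i'$:

(a) $\vartheta_j\prec1+W_j$;

(b) $\Delta_i\vartheta_j\prec U_iP(i,j)$ and $\Delta_ie_j\prec U_iQ(i,j)$;

(c) $|\Delta_i\Delta_{i'}\vartheta_j|+|\Delta_i\Delta_{i'}e_j|\prec\sum_y\Phi(i,y)\Phi(i',y)Q(y,j)$.

\noindent In (b) and (c), the summand $\zeta_i$ of $U_i$ may be computed from the two copies exchanged at $i$.
\end{proposition}

\begin{proposition}[Weighted sums]\label{prop:weights}
For deterministic $w_i\ge0$ and $1\le r\le4$, we have $\sum_iw_iU_i^r\prec\sum_iw_i+\max_iw_ib_{t_i}^r$. Moreover $\eta_tb_t^2\prec\sqrt K$ for all $t$, and
\begin{equation}\label{eq:local}
W_j^2\prec\sum_iU_i^2P(i,j)\prec\sqrt K .
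\end{equation}
\end{proposition}

Put $\epsilon_t=1\wedge\kappa t^{-\beta}$ and $\bar\epsilon_t=\epsilon_t+(tK)^{-3/4}$. Then $\eta_t\lesssim\bar\epsilon_t\le2\sqrt{t_\star/t}$ for $t\le n$, and $\bar\epsilon_s/\bar\epsilon_t\le(s/t)\vee(t/s)$.

\begin{proposition}[Means]\label{prop:mean}
For $t\le n$,
\[
\sum_{j:t_j=t}\big(|\E\vartheta_j|+\E|\vartheta_j|^2\big)\prec K\bar\epsilon_t,\qquad\E V_t\prec K\bar\epsilon_t,\qquad\E V_t-\E V_t^\circ\prec K(tK)^{-3/4}.
\]
\end{proposition}

\begin{proposition}[Covariances]\label{prop:cov}
For $t\le n$, $\ \sum_{s\le n}|\cov(X_t,X_s)-K\Gamma\ind\{s=t\}|\prec K\sqrt{t_\star/t}$.
\end{proposition}

The last proposition concerns the linear filter. A logarithmic bound on the variation of its weights also appears in \cite{bkw}.

\begin{proposition}[Filter weights]\label{prop:filter}
Fix $t\le n$ and let $\mathcal A_s^r=\prod_{s<v\le r}(I_d-\eta_vA)$. Put $\omega_s=\eta_s\sum_{r=s}^t\mathcal A_s^r$ and $\omega_s'=(\eta_s/\eta_t)\mathcal A_s^t$ for $s\le t$, and $\omega_s=\omega_s'=0$ for $s>t$. Then
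\[
|\omega_s|+|\omega_s'|\lesssim1,\qquad|\omega_s-\omega_{s+1}|\lesssim\eta_s,\qquad\sum_s\big(|\omega_s-\omega_{s+1}|+|\omega_s'-\omega_{s+1}'|\big)\lesssim\log n .
\]
\end{proposition}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Let $2c=\mu/\log^2m$. Products of doubly stochastic matrices are doubly stochastic, so $\hat P(s,t)=\eta_se^{-2c\Sigma(s,t)}$ for $s<t$. By \eqref{eq:steps}, $(t/s)\hat P(s,t)\prec\eta_te^{-c\Sigma(s,t)}$. The right side has sum $\prec1$ over $t$, and also over $s$ because $\eta_t\le\eta_s$. Finally $\widehat{PQ^2}(s,t)\le\eta_s\sum_r\widehat{Q^2}(r,t)\prec\eta_s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prop}]
For deterministic $x$ and $\delta\ne0$, put $v=\nabla f_k(x+\delta,\xi)-\nabla f_k(x,\xi)$ and $\Upsilon=\langle\delta,v\rangle/|\delta|^2$. Then $\E\Upsilon\ge\mu$, $|\Upsilon|\le|v|/|\delta|\le L_k(\xi)$, and
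\[
|\delta-\eta v|^2/|\delta|^2=1-2\eta\Upsilon+\eta^2|v|^2/|\delta|^2 .
\]
Let $\eta\le\eta_1$. Expanding integer powers gives $\|\delta-\eta v\|_q\le e^{-\mu\eta+C\eta^2}|\delta|$ for each fixed even $q$, and hence for each fixed $q$. Recall that $\sum_t\eta_t^2<\infty$.

Under Assumption \ref{ass:bdd}, co-coercivity gives $|v|^2\le L\Upsilon|\delta|^2$. The ratio above then lies in $[0,1-\eta\Upsilon]\subseteq[0,1]$. So $\|\delta-\eta v\|_q\le e^{-\mu\eta/q}|\delta|$ for all $q\ge2$. An admissible $q$ is at most $\log^2m$, unless $m$ and $q$ are bounded in terms of $q_0$. In that case we use the first bound.

In all cases, the product of the one-step factors over times strictly between $s'$ and $t$ is $\lesssim\exp(-\mu\Sigma(s',t)/\log^2m)$. Apply the one-step bound given $\F_{t-1}$, use Minkowski's inequality, and iterate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:infl}]
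(a) Write $g_j(\theta)=\{\nabla f_k(\theta,\xi_j)-\nabla f_k(0,\xi_j)\}+\nabla F_k(0)-z_j^\flat$. First delete all the terms $z_j^\flat$. Proposition \ref{prop:prop} with $s=0$, $x_j=0$ and $\varrho_j=-\nabla F_k(0)$ shows that the resulting iterates are $\prec1$. Now restore these terms one at a time. Restoring $z_i^\flat$ creates the single source $\varrho_i=z_i^\flat$. With $s=t_i$, it changes $\vartheta_j$ by $\prec\zeta_iP(i,j)$. Sum over $i$.

(b) Switching the copy at $i$ leaves $\vartheta_i$ unchanged and creates the single source $\varrho_i=-\Delta_i[g_i(\vartheta_i)]$. It is bounded by the two values of $|z_i^\flat|$ plus the two Lipschitz constants times $|\vartheta_i|$. So $\varrho_i\prec U_i$ by (a). Proposition \ref{prop:prop} gives $\Delta_i\vartheta_j\prec|\varrho_i|P(i,j)$. The bound on $\Delta_ie_j$ follows from Assumption \ref{ass:lip}.

(c) At a site $y$, let $x^{00},x^{10},x^{01},x^{11}$ be the four versions of $\vartheta_y$. Put $x_y=x^{10}+x^{01}-x^{00}$ and $\delta_y=x^{11}-x_y=\Delta_i\Delta_{i'}\vartheta_y$. For $y\notin\{i,i'\}$,
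\[
\Delta_i\Delta_{i'}[g_y(\vartheta_y)]=\{g_y(x_y+\delta_y)-g_y(x_y)\}-\varrho_y,\qquad-\varrho_y=g_y(x_y)-g_y(x^{10})-g_y(x^{01})+g_y(x^{00}).
\]
The Hessian is Lipschitz, so $\varrho_y\prec|\Delta_i\vartheta_y||\Delta_{i'}\vartheta_y|$. For $y=i'$ we have $\delta_y=0$, and we set $\varrho_y=-\Delta_i\Delta_{i'}[g_y(\vartheta_y)]\prec|\Delta_i\vartheta_y|$. The case $y=i$ is symmetric. By (b), $\varrho_y\prec\Phi(i,y)\Phi(i',y)$ in all cases. With $s=t_i\vee t_{i'}$, this product is $\F_s$-measurable and vanishes for $t_y<s$. Proposition \ref{prop:prop} gives $\delta_j\prec\sum_y\Phi(i,y)\Phi(i',y)P(y,j)$. Finally $\Delta_i\Delta_{i'}e_j\prec|\delta_j|+|\varrho_j|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
By Jensen's inequality, $\sum_iw_iU_i^r\prec\sum_x(Qw)_x\zeta_x^r$. We have $\sum_x(Qw)_x\prec\sum_iw_i$. Since $Q(x,i)>0$ implies $b_{t_x}\le b_{t_i}$, also $(Qw)_xb_{t_x}^r\prec\max_iw_ib_{t_i}^r$. Apply \eqref{eq:bern}. Next, $\eta_tb_t^2\prec t^{2/p-\beta}K^{2/p}\le\sqrt K$, because $2/p\le1/2<\beta$. For \eqref{eq:local}, use Jensen's inequality and then take $w_i=P(i,j)\le\eta_{t_i}$.
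\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
For an array $x=(x^1,\dots,x^K)$ indexed by clients, let $\mathrm{dev}(x)=K^{-1/2}|x(I_K-J)|$. If $x_{t+1}=(x_t+w_t)C_t$, Assumption \ref{ass:net} gives
\begin{equation}\label{eq:dev}
\mathrm{dev}(x_t)\lesssim e^{-t/\kappa}\max_k|x_1^k|+\sum_{r<t}e^{-(t-r)/\kappa}\max_k|w_r^k| .
\end{equation}
Splitting the sum at $t/2$ and using $e^{-x}\le1/x$, we also have
\begin{equation}\label{eq:kappa}
e^{-t/\kappa}+\sum_{r<t}e^{-(t-r)/\kappa}\eta_r\lesssim\kappa t^{-\beta}.
\end{equation}
Take $x_t^k=\E\vartheta_{(t,k)}$. By Proposition \ref{prop:infl}(a), $x_t^k\prec1$ and $\E g_j(\vartheta_j)\prec1$. Hence $\mathrm{dev}(x_t)\prec\epsilon_t$. By \eqref{eq:es} and Proposition \ref{prop:infl}(b), $\E|\vartheta_j-\E\vartheta_j|^2\prec\sum_iP(i,j)^2\prec\eta_{t_j}$.

Let $\bar x_t$ be the average of the $x_t^k$. Expanding $\nabla F_k$ around $x_t^k$ and using \eqref{eq:trunc},
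\[
\bar x_{t+1}-\{\bar x_t-\eta_t\nabla F(\bar x_t)\}\prec\eta_t\bar\epsilon_t .
\]
Since $|x-\eta\nabla F(x)|\le e^{-\mu\eta+C\eta^2}|x|$, we get $\bar x_t\prec e^{-\mu\Sigma(0,t)}+\sum_s\hat P(s,t)\bar\epsilon_s\prec\bar\epsilon_t$. So $K^{-1}\sum_k|x_t^k|^2\prec\bar\epsilon_t^{\,2}$. With the variance bound, this proves the first claim. The second follows by expanding $\nabla F_k$ around $0$, using $\sum_k\nabla F_k(0)=0$ and \eqref{eq:trunc}.

For the third, undo the truncation one site at a time. Proposition \ref{prop:prop} with $q=2$ and \eqref{eq:trunc} give $\E|\vartheta_j-\vartheta_j^\circ|\lesssim\sum_i(t_iK)^{-3/4}P(i,j)\prec(t_jK)^{-3/4}$. The claim follows because $\nabla F_k$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
By \eqref{eq:cond} and H\"older's inequality, a negligible factor times at most four of the $U_i$ has expectation $\prec1$. Let $R=(Q^2)^\top Q^2$, a regular kernel. Note that $Q\le Q^2$ entrywise. Fix $j=(t,k)$ and $s\le n$, so that $\hat R(t,s)=\sum_iQ^2(i,j)\widehat{Q^2}(t_i,s)$. By \eqref{eq:cov} and Proposition \ref{prop:infl}(b),
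\begin{equation}\label{eq:c1}
|\cov(\vartheta_j,X_s)|+|\cov(g_j(\vartheta_j),X_s)|\prec\hat R(t,s).
\end{equation}

\emph{Nonlinearity.} Put $A_k=\nabla^2F_k(0)$, $H=\nabla^2F_k(\vartheta_j)$ and $\Pi=\frac12\sum_i\Delta_i\vartheta_j(\tilde\Delta_iX_s)^\top$. Then $\E\Pi=\cov(\vartheta_j,X_s)$. We have $\Delta_i[\nabla F_k(\vartheta_j)]=H\Delta_i\vartheta_j+O(|\Delta_i\vartheta_j|^2)$ and $P(i,j)\prec\eta_t$. So \eqref{eq:cov} gives
\[
\cov(\nabla F_k(\vartheta_j),X_s)-\E[H\Pi]\prec\eta_t\hat R(t,s).
\]
Next apply \eqref{eq:cov} entrywise to $H$ and $\Pi$, as functions of the pairs $(\xi_i,\xi_i')$. Resampling the pair at $i'$ changes $H$ by $\prec\eta_tU_{i'}$. By Proposition \ref{prop:infl} and $\Phi(i,y)\le U_iQ(i,y)$, it changes the $i$th term of $\Pi$ by $\prec$ at most three factors $U$ times a deterministic weight. Since $\sum_{i'}Q(i',y)\prec1$, these weights sum over $i'$, including $i'=i$, to $\prec Q^2(i,j)\widehat{Q^2}(t_i,s)$. Hence $\E[(H-\E H)\Pi]\prec\eta_t\hat R(t,s)$. By Assumption \ref{ass:sc}, $|\E H-A_k|\lesssim|\E\vartheta_j|+\E|\vartheta_j|^2$. Summing over $k$ and using Proposition \ref{prop:mean},
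\begin{equation}\label{eq:c2}
\sum_k\big|\cov(\nabla F_k(\vartheta_{(t,k)}),X_s)-A_k\cov(\vartheta_{(t,k)},X_s)\big|\prec K\bar\epsilon_t\hat R(t,s).
\end{equation}

\emph{Heterogeneity.} Let $x_t^k=\cov(\vartheta_{(t,k)},X_s)$, so that $x_1=0$. By \eqref{eq:dev} and \eqref{eq:c1},
\[
\mathrm{dev}(x_t)\prec\phi(t,s):=\hat R(t,s)\wedge\sum_{r<t}e^{-(t-r)/\kappa}\eta_r\hat R(r,s).
\]
By \eqref{eq:kappa} and regularity, $\sum_s\phi(t,s)\prec\epsilon_t$ and $\sum_t\phi(t,s)\prec1\wedge\kappa\eta_s\lesssim\epsilon_s$. As $\sum_k(A-A_k)=0$, we have $|\sum_k(A-A_k)x_t^k|\lesssim K\,\mathrm{dev}(x_t)$.

\emph{Conclusion.} Up to a deterministic term, $D_t=\E[V_t|\F_{t-1}]$ equals $\sum_k\{A\vartheta_{(t,k)}-\nabla F_k(\vartheta_{(t,k)})\}$. By \eqref{eq:c2} and the last paragraph,
\[
\cov(D_t,X_s)\prec K\{\bar\epsilon_t\hat R(t,s)+\phi(t,s)\}.
\]
The right side has sum $\prec K\bar\epsilon_t$ over $s$ and sum $\prec K\bar\epsilon_s$ over $t$. For $s<t$ we have $\cov(X_t,X_s)=\cov(D_t,X_s)$. By symmetry this settles all terms with $s\ne t$.

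On the diagonal, $\var(X_t)=\cov(D_t,X_t)+\sum_{j:t_j=t}\E\Gamma_j(\vartheta_j)$, where $\Gamma_j(\theta)=\var(g_j(\theta))$. By Assumption \ref{ass:lip}, $\Gamma_j(\theta)$ equals $\var(z_j^\flat)$, plus a linear function of $\theta$ of bounded norm, plus $O(|\theta|^2)$. Proposition \ref{prop:mean} and \eqref{eq:trunc} give
\[
\sum_{j:t_j=t}\E\Gamma_j(\vartheta_j)-K\Gamma\prec K\{\bar\epsilon_t+(tK)^{-1/2}\}\lesssim K\sqrt{t_\star/t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
We have $|\mathcal A_s^r|\lesssim e^{-\mu\Sigma(s,r)}$. So \eqref{eq:steps} gives $|\omega_s|\lesssim1$ and $|\omega_s'|\lesssim e^{-\mu\Sigma(s,t)/2}$. For $s<t$, $|\omega_s'-\omega_{s+1}'|\lesssim\eta_s|\omega_{s+1}'|$. Thus $\omega'$ has bounded total variation.

Put $d_s=I_d-A\omega_s$. For $s\le t$ we have $\omega_s=\eta_sd_{s+1}+(\eta_s/\eta_{s+1})\omega_{s+1}$. Hence
\[
\omega_s-\omega_{s+1}=\eta_sd_{s+1}+O(1/s),\qquad d_s=(I_d-\eta_sA)d_{s+1}+O(1/s),\qquad d_{t+1}=I_d .
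\]
The first relation gives $|\omega_s-\omega_{s+1}|\lesssim\eta_s$. Iterating the second and using \eqref{eq:steps} gives $\sum_{s\le t}\eta_s|d_{s+1}|\lesssim1+\sum_{r\le t}1/r\lesssim\log n$.
\end{proof}

\end{document}
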